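# Provable Tracking of Fast-Moving Subspaces from Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study subspace tracking from missing data (ST-miss) when the subspace changes at every frame. Existing guarantees either assume a piecewise constant subspace or stop at an error floor set by the drift. We show that a subspace can be tracked to any accuracy, at any speed, if its motion is linearly predictable. Our algorithm is causal, runs in polynomial time, needs no initial estimate, and uses $O(r\log(nd))$ random entries from each of $d$ frames in $\mathbb R^n$. Up to a constant and a decaying transient, its error is that of a narrowband linear predictor that is given the true past subspaces. If the motion has $s$ known frequencies and a fraction $\rho$ of the entries is observed, the tracking delay is $\tilde O(sr/\rho)$. We prove that this is optimal up to logarithmic factors. If the frequencies are unknown, the delay is $\tilde O(s^4r/\rho)$. In particular, an incoherent subspace that is moved by the same unknown rotation at every step can be tracked with geometrically vanishing error. We also determine, up to logarithmic factors, the best tracking error for motion of every order of smoothness.

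## I. Introduction

In subspace tracking from missing data (ST-miss), one sees a few entries of each vector in a stream and must estimate the low-dimensional subspace that currently generates the stream. What separates this problem from matrix completion (MC) is that the subspace moves.

Narayanamurthy, Daneshpajooh and Vaswani [1] gave a complete guarantee for a subspace that is constant between occasional jumps. They argued that this model is necessary for tracking to arbitrary accuracy, since a new subspace has about $nr$ parameters and a frame supplies at most $n$ numbers. As an illustration, they applied a fixed small rotation at every step. Every algorithm they tested stalled at an error floor.

The parameter count is correct for unrestricted motion. We show that the floor nevertheless disappears for a large class of motions, including the one in that experiment. The rotation need not be small or known. Consecutive subspaces may be orthogonal, and no subspace need ever be visited twice.

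**Brief review of related work.** GROUSE [2] and PETRELS [3] are the standard ST-miss algorithms. Guarantees that allow a change at every frame appear in [4] and, for complete data, in [5], [6]. They treat motion as a perturbation, so their bounds contain a drift term. Models of the motion are used in [8]–[10], but to our knowledge without a global recovery guarantee. Sec. III gives details.

**Contributions.** (1) We prove an oracle inequality for ST-miss (Theorem 1). It replaces the drift in earlier bounds by the error of a linear predictor of the true subspaces. The predictor's bandwidth may be as large as $\rho/r$, up to incoherence and one logarithm.

(2) We deduce a sampling theorem for subspaces (Corollary 1). Arbitrary accuracy is possible whenever the spectrum of the motion occupies at most a fraction of about $\rho/r$ of the frequency axis, wherever it lies. We also obtain rates for smooth motion (Corollary 2).

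(3) We remove the need to know the predictor (Theorem 2). This covers geodesics and repeated rotations at arbitrary unknown speed (Corollary 3). We know of no earlier polynomial-time guarantee for tracking a general repeated rotation to arbitrary accuracy, even from complete data.

(4) We prove lower bounds (Theorem 3). Up to logarithmic factors, they match the delay for $s$ known frequencies and the error for smooth motion.

**Organization.** Sec. II gives the algorithm and its guarantees. Sec. III compares them with prior art, and Sec. IV lists open questions. All proofs are in the appendices. The paper is theoretical and reports no experiments.

### A. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $'$ for transpose, and $M^{(i)}$ for row $i$ of $M$. A *basis matrix* has orthonormal columns. An $n\times r$ basis matrix $P$ is *$\mu$-incoherent* if $\max_i\|P^{(i)}\|^2\le\mu r/n$.

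The letters $C$ and $c$ denote large and small positive constants. They may change between uses and depend only on the condition number $f$ defined below. A subscript $m$ allows dependence on $m$ too. The symbol $\tilde O$ hides $\mu$, $f$ and logarithmic factors.

A *filter* of length $\alpha$ is a vector $\phi=(\phi_1,\dots,\phi_\alpha)$. We put
$$(\phi*X)_t=\sum_{j=1}^\alpha\phi_jX_{t-j},\qquad \phi(z)=\sum_j\phi_jz^j,\qquad H_\phi(\omega)=\phi(e^{-i\omega}).$$
Thus $(\phi*X)_t$ uses only the strict past. Frequencies are taken modulo $2\pi$. For a set $F$ of frequencies, $|F|$ is its Lebesgue measure divided by $2\pi$.

### B. Problem Statement

For $t=1,\dots,d$ we observe a set $\Omega_t\subseteq\{1,\dots,n\}$ and
$$y_t=\mathcal P_{\Omega_t}(x_t),\qquad x_t=\ell_t+\nu_t,\qquad \ell_t=P_ta_t .$$
Here $\mathcal P_{\Omega_t}$ zeroes the entries outside $\Omega_t$, the $P_t$ are unknown deterministic $n\times r$ basis matrices, and $\nu_t$ is noise. Put
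$$\Pi_t=P_tP_t',\qquad \Lambda_t=\mathbb E[a_ta_t'],\qquad \Sigma_t=P_t\Lambda_tP_t'.$$

A *tracker* outputs an $n\times r$ basis matrix $\hat P_t$ before it sees frame $t$. With $\hat\Pi_t=\hat P_t\hat P_t'$, its error is
$$\delta_t=\|\hat\Pi_t-\Pi_t\|_F .$$
This bounds the sine of the largest principal angle, which is the error used in [1].

### C. Identifiability assumptions

Let $L=\log(nd)$. We assume the following throughout.

- **(A1)** Every $P_t$ is $\mu$-incoherent.
- **(A2)** The pairs $(a_t,\nu_t)$ are independent over $t$. Also $f^{-1}I\preceq\Lambda_t\preceq I$, $\|a_t\|^2\le\mu r$, and $\|\nu_t\|_\infty\le\zeta/\sqrt n$ for some $\zeta\le1$.
- **(A3)** Each entry is observed with probability $\rho$, independently of everything else, and $\rho n\ge C\mu rL$.

After scaling, the conditions on $a_t$ follow from the statistical right incoherence of [1]. We put
$$\kappa=\mu r/\rho .$$
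For constant $\mu$, this is the order of the number of frames needed to learn a *fixed* subspace.

The motion must be restricted too. We replace piecewise constancy by predictability, measured with the following filters.

**Definition 1.** $\mathcal F(\alpha,\beta)$ is the set of real filters of length $\alpha$ with
$$\max_\omega|H_\phi(\omega)|\le9,\qquad \frac1{2\pi}\int_{-\pi}^{\pi}|H_\phi(\omega)|\,d\omega\le\beta .$$
We call $\beta$ the *bandwidth*. Such a filter has $|\phi_j|\le\beta$ and $\sum_j\phi_j^2\le9\beta$.

**Definition 2.** Let $F=-F$ and $V\ge1$. The motion has *spectrum in $F$ and mass $V$* if each of the sequences $\Pi_t$ and $\Sigma_t$ has the form $\int_Fe^{i\omega t}\,dM(\omega)$, where $M$ is a matrix-valued measure of total variation at most $V$ in Frobenius norm.

The mass will enter only through a logarithm. Here are three examples, with $\Lambda_t$ constant and diagonal as in [1].

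- *Repeated rotation.* Let $P_t=U^tP_0$ with $U$ orthogonal. Expanding in the eigenvectors of $U$ gives at most $n^2$ frequencies and $V\le n\sqrt r$. If $U=e^B$ with $B$ skew-symmetric, they lie in $[-2\|B\|,2\|B\|]$.
- *Geodesic.* Let $P_t=P_a\cos(t\Theta)+P_b\sin(t\Theta)$, with $[P_a\ P_b]$ a basis matrix and $\Theta$ diagonal. There are at most $2r+1$ frequencies.
- *Periodic switching.* If $P_t$ has period $s$, the frequencies are the $s$ multiples of $2\pi/s$.

## II. The PreST algorithm and guarantees

### A. PreST algorithm

Predictive Subspace Tracking (PreST) turns each frame into two symmetric matrices, $Y_t$ and $Z_t$. It applies a linear predictor $\mathrm{Pred}_t$ to both sequences.

**Coarse prediction.** The matrix $Y_t$ is an unbiased estimate of $\mathbb E[x_tx_t']$. Filtering it locates the next subspace roughly, with no initial estimate. Its variance never shrinks, so it cannot give high accuracy.

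**Fine prediction.** The matrix $Z_t$ is a nearly unbiased estimate of $\Pi_t$. Its fluctuation is proportional to the current error $\delta_t$. A filter of small bandwidth averages this fluctuation down while reproducing the motion. Each improvement then makes the later $Z_t$ less noisy.

**Confinement.** The fine prediction is projected onto a convex set built from the coarse one. This keeps every estimate incoherent and close to the truth in operator norm. It allows us to prove contraction in mean square over time, which is why the first condition of Theorem 1 involves only the bandwidth.

**Algorithm 1 (PreST).** The parameters are $r,\mu,f,\rho$, a radius $\eta$, and the predictor. Put $p=1-\sqrt{1-\rho}\in[\rho/2,\rho]$, and $Y_t=Z_t=0$ for $t\le0$. At time $t$:

1. Let $A_t=\mathrm{Pred}_t(Y)$. Let $\tilde\Pi_t$ project onto its top $r$ eigenvectors.
2. Let $M_t$ be the point nearest to $\mathrm{Pred}_t(Z)$, in Frobenius norm, of
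$$\mathcal C_t=\{M=M':\ \|M-\tilde\Pi_t\|\le2f\eta,\ \max_i\|M^{(i)}\|^2\le\mu r/n\}.$$
Output the top $r$ eigenvectors $\hat P_t$ of $M_t$.
3. Read $y_t$ and form two subsets of $\Omega_t$. Each observed index joins both with probability $p^2/\rho$, and each one alone with probability $p(1-p)/\rho$. Let $D_1,D_2$ be diagonal, equal to $1/p$ on the respective subset and to $0$ elsewhere.
4. Compute $b_t=(\hat P_t'D_1\hat P_t)^{-1}\hat P_t'D_1y_t$ and output $\hat\ell_t=\hat P_tb_t$.
5. Store $Y_t=\frac12(D_1y_ty_t'D_2+D_2y_ty_t'D_1)$ and $Z_t=\hat\Pi_t+G_t+G_t'$, where
$$G_t=(I-\hat\Pi_t)D_2(y_t-\hat\ell_t)\,b_t'\,(\hat P_t'A_t\hat P_t)^{-1}\hat P_t' .$$

If $\mathcal C_t$ is empty or an inverse does not exist, the undefined outputs are chosen arbitrarily and $Z_t=0$. The matrix $Y_t$ is always stored.

By (A3), the two subsets in step 3 are independent Bernoulli($p$) samples of $\{1,\dots,n\}$, and $D_iy_t=D_ix_t$.

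**Complexity.** Our predictors use at most the last $2\alpha$ stored pairs, which have rank $O(r)$. Thus $O(nr\alpha)$ numbers are kept between frames. Each step consists of eigendecompositions and semidefinite programs of size polynomial in $n$ and $\alpha$. As is customary, we treat these as solved exactly.

### B. Main Result: known predictor

For a scalar sequence $u$, define its recent average by
$$\langle u\rangle_t=\frac1\alpha\sum_{\tau=\alpha+1}^te^{-(t-\tau)/\alpha}u_\tau .$$
Below, $c_1$ is a small constant, chosen before the constants in the hypotheses.

**Theorem 1.** Let $\phi\in\mathcal F(\alpha,\beta)$ and $\Delta_t=\|\Pi_t-(\phi*\Pi)_t\|_F$. Run Algorithm 1 with $\mathrm{Pred}_t(X)=(\phi*X)_t$ and $\eta=c_1$. Suppose that

1. bandwidth: $\beta\le c/(\kappa L)$;
2. covariance: $\|\Sigma_t-(\phi*\Sigma)_t\|\le c$ for $\alpha<t\le d$;
3. noise: $\zeta\|\phi\|_1\le c$.

Then there is an event $\mathcal E$ of probability at least $1-n^{-10}$ such that, for $\alpha<t\le d$,
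$$\big\langle\mathbb E[\mathbf 1_{\mathcal E}\,\delta^2]\big\rangle_t\le C\left(re^{-t/\alpha}+\langle\Delta^2\rangle_t+\zeta^2\right).$$

The quantity $\Delta_t$ is the error of an oracle that knows all past subspaces exactly and applies $\phi$ to them. PreST matches it from a few entries of one vector per subspace. There is no condition on $\|\Pi_t-\Pi_{t-1}\|$, and the covariance needs to be predictable only to constant accuracy.

**Corollary 1 (known spectrum).** Let $\zeta=0$, and let the motion have spectrum in a known set $F$ and mass $V$. Fix $\epsilon\in(0,1)$ and put $J=\lceil C\log(ndV/\epsilon)\rceil$. Let $F_k$ be the set of frequencies within $10/k$ of $F$. If an integer $k\ge2$ satisfies
$$|F_k|\le\frac{c}{\kappa LJ},$$
then, with a suitable filter and with probability at least $1-2n^{-10}$, we have $\delta_t\le\epsilon$ for all $2kJ^2\le t\le d$. In particular:

1. if $F=[-W,W]$ and $W\le c/(\kappa LJ)$, the delay is at most $C\kappa LJ^3$;
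2. if $F$ consists of $s$ arbitrary frequencies, the delay is at most $Cs\kappa LJ^3$.

Case 1 covers $P_t=e^{tB}P_0$ when only a bound on $\|B\|$ is known. The subspace may turn through a right angle in about the time needed to learn a motionless one.

The next corollary does not assume a restricted spectrum. Let $\nabla X_t=X_t-X_{t-1}$.

**Corollary 2 (smooth motion).** Fix $m\ge1$ and suppose that
$$\|\nabla^m\Pi_t\|_F\le\sqrt r\,W^m,\qquad\|\nabla^m\Sigma_t\|\le W^m. \tag{1}$$
If $W\kappa L\le c_m$ and $\zeta\le c_m$, then Theorem 1 applies with a filter of length $\alpha\le C_m\kappa L$ and gives
$$\big\langle\mathbb E[\mathbf 1_{\mathcal E}\,\delta^2]\big\rangle_t\le C_m\left(re^{-t/\alpha}+r(W\kappa L)^{2m}+\zeta^2\right).$$

For $m=1$ the error is proportional to the drift. Each further order of smoothness gains another factor $W\kappa L$.

### C. Main Result: unknown dynamics

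We now fit the filter to the stored matrices, using a matrix form of the estimator of Juditsky and Nemirovski [11], [12]. Its parameters are a length $\alpha$ and a time–bandwidth product $R\ge1$.

Let $\Gamma$ be the set of the $2\alpha$ multiples of $\pi/\alpha$. For $\omega\in\Gamma$, let $\chi^\omega$ be the length-$\alpha$ filter $\chi^\omega_j=e^{i\omega j}/(2\alpha)$. Let $\tilde\phi$ solve the following convex program over real filters of length $\alpha$:
$$\min_\phi\ \max_{\omega\in\Gamma}\big\|(\chi^\omega*(X-\phi*X))_t\big\|_\diamond\quad\text{s.t.}\quad\max_{\Gamma}|H_\phi|\le9,\quad\sum_{\Gamma}|H_\phi|\le9R. \tag{2}$$
Set $\mathrm{Pred}_t(X)=(\tilde\phi*X)_t$. The norm $\|\cdot\|_\diamond$ is the operator norm for $X=Y$ and the Frobenius norm for $X=Z$. Only $X_{t-2\alpha},\dots,X_{t-1}$ are used.

**Theorem 2.** Run Algorithm 1 with the predictor (2) and $\eta=c_1/(RL)$. Suppose that

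1. window: $\alpha\ge CR^4\kappa L^5$;
2. predictability: for every $t\in(2\alpha,d]$ there is a filter $\phi\in\mathcal F(\alpha,R/\alpha)$, which may depend on $t$, such that for all $\tau\in[t-\alpha,t]$,
$$\|\Pi_\tau-(\phi*\Pi)_\tau\|_F\le\Delta,\qquad\|\Sigma_\tau-(\phi*\Sigma)_\tau\|\le c/(RL)^2;$$
3. noise: $\zeta\le c/(RL)^2$.

Then, with probability at least $1-n^{-10}$, for all $t\le d$,
$$\delta_t\le C\left(\sqrt r\,2^{-t/(2\alpha)}+R\Delta+RL\zeta\right).$$

**Corollary 3 (unknown frequencies, any speed).** Let $\zeta=0$. Suppose that the spectrum consists of at most $s$ unknown frequencies, with no separation assumed. Each of the following holds with probability at least $1-n^{-10}$.

1. With $R=Cs^2$ and $\alpha=\lceil Cs^8\kappa L^5\rceil$, we have $\delta_t\le C\sqrt r\,2^{-t/(2\alpha)}$ for all $t\le d$.
2. With $J$ as in Corollary 1, $R=CsJ^2$ and $\alpha=\lceil CR^4\kappa L^5\rceil$, we have $\delta_t\le\epsilon$ for all $2\alpha J\le t\le d$. The delay is $\tilde O(s^4r/\rho)$.

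For example, let $P_t=U^tP_0$ for any unknown orthogonal $U$, with $\Lambda_t$ constant. Under (A1)–(A3), the error bound halves every $\mathrm{poly}(n,\log d)$ frames. The number of entries needed per frame does not depend on $s$.

**Remark 1 (completion).** In both theorems, on the same event, $\|\hat\ell_t-\ell_t\|\le C\sqrt\kappa\,(\delta_t+\zeta)$ for $t>2\alpha$. This follows from (5) below. Hence the frames are also completed to arbitrary accuracy, although the data matrix may have full rank.

**Remark 2 (abrupt changes).** The proofs use nothing about the matrices stored before time 1. If the hypotheses hold only on an interval starting at time $t_j$, the conclusions hold there with time counted from $t_j$. No detection or restart is needed. The piecewise constant model is the case $W=0$ of Corollary 2.

### D. Lower bounds

**Theorem 3.** Let $n\ge Cr$, and fix $\rho$ and a time $t_0$. In each case below there is a random noise-free instance, always satisfying (A1) and (A2) with $\mu=4$ and $f=3$, on which the bound holds for every tracker.

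1. If $t_0\le sr/(4\rho)$, there is an instance with known period $s$ such that $\Pr(\delta_{t_0}\ge c\sqrt r)\ge0.1$.
2. For all $m$ and $W$, there is an instance satisfying (1) such that, for every $t\in[t_0-r/(8\rho),t_0]$,
$$\Pr\left(\delta_t\ge c_m\sqrt r\,\min\{1,(Wr/\rho)^m\}\right)\ge0.1 .$$

For constant $\mu$, part 1 matches the delay in case 2 of Corollary 1, and part 2 matches the error in Corollary 2. Both match up to logarithmic factors.

## III. Detailed discussion of prior art

Table I summarizes the noise-free guarantees, with $\mu$ and $f$ treated as constants.

**Table I. Guarantees for ST-miss.**

| Result | Motion | Entries per frame | Reaches any accuracy? | Delay |
|---|---|---|---|---|
| NORST-miss [1] | piecewise constant | $(1-c/r)n$, deterministic | yes | $\tilde O(r)$ |
| [4] | small drift | $(1-c/r)n$, deterministic | no | $\tilde O(r)$ |
| Corollary 1 | frequencies up to about $\rho/r$ | $O(rL)$, random | yes | $\tilde O(r/\rho)$ |
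| Corollary 1 | $s$ known frequencies | $O(rL)$, random | yes | $\tilde O(sr/\rho)$ |
| Corollary 3 | $s$ unknown frequencies | $O(rL)$, random | yes | $\tilde O(s^4r/\rho)$ |

**ST under bounded drift.** The results of [4]–[6] assume a bound on the change per step or per batch. Under that assumption alone a floor is unavoidable, as the case $m=1$ of Theorem 3 confirms. The recent method of [7] places an uncertainty ball around the subspace of a sliding window. Our results show what can be gained when the motion has more structure. On the other hand, [1] and [4] allow deterministic missing patterns and have extensions to outliers. Our results do not.

**ST with a motion model.** Srivastava and Klassen [8] use Bayesian filtering on the Grassmannian. Blocker et al. [9] fit a geodesic by nonconvex descent. Saad-Falcon et al. [10] use dynamical models as regularizers. The idea of exploiting the motion is thus not new. Our contribution is a guarantee that is global, allows missing data, and has no speed restriction.

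**MC.** Low-rank MC is now possible at near-optimal sampling rates by nonconvex methods [13], [14]. Applied to a window of frames, it needs at least as many entries per column as the rank of the window. For a fast generic rotation that rank is full. High-rank MC [15] needs many columns from each subspace, whereas here each subspace may supply only one.

**Sources of the techniques.** The matrix $Y_t$ is a split-sample form of the usual covariance estimate for missing data [16]. The direction $G_t$ is the residual-times-coefficient update of GROUSE, rescaled in the spirit of PETRELS. The program (2), the commutation argument in Lemma 4 and the squaring of filters in Lemma 3 come from [11], [12]. The rest of Lemma 3 is classical prediction theory [17], and its second part uses a polynomial of the type introduced by Halász [18]. The role of the measure of the spectrum parallels Landau's sampling theorem [19]. The new step is the feedback loop through $Z_t$, with confinement, which turns a noisy predictor into a tracker with vanishing error.

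## IV. Conclusions and Open Questions

A subspace that changes at every frame can be tracked to arbitrary accuracy from $O(r\log(nd))$ entries per frame. A sufficient condition is that a filter of small bandwidth predicts its motion, however fast that motion is.

Three questions remain. (i) For unknown frequencies our delay grows as $s^4$, while the lower bound grows as $s$. Which is correct for efficient algorithms? (ii) Can the coarse predictability of $\Sigma_t$ be dropped, so that only the subspace must be predictable? (iii) Do the results extend to deterministic missing patterns and to outliers?

## Appendix A: The two stored matrices

We use the following standard facts.

- **Chernoff [20].** A sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $b$ and with total mean $I$, lies between $I/2$ and $2I$ except with probability $2re^{-1/(8b)}$.
- **Bernstein [20], [21].** Let $X_j$ be independent centered $n\times n$ matrices with $\|X_j\|\le b$. If $\|\sum\mathbb EX_jX_j^*\|$ and $\|\sum\mathbb EX_j^*X_j\|$ are at most $v$, then $\Pr(\|\sum X_j\|\ge u)\le2n\exp(-u^2/(2v+2bu/3))$. The same bound holds, with prefactor $2$, for martingale differences in a Hilbert space whose norms are at most $b$ and whose conditional second moments sum to at most $v$.
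- **Davis–Kahan [22].** Let $S\succeq0$ have rank $r$ and nonzero eigenvalues at least $\lambda$. If $A$ is symmetric and $\|A-S\|\le\lambda/2$, the projectors onto their top $r$ eigenvectors differ by at most $2\|A-S\|/\lambda$ in operator norm.

Call a mask $D_i$ at time $t$ *regular* if $P_t'D_iP_t\preceq2I$ and $\operatorname{tr}D_i\le2n$. By Chernoff and (A3), this fails with probability at most $(nd)^{-20}$. A regular mask satisfies
$$x_t'D_ix_t\le4\|a_t\|^2+4\zeta^2\le8\mu r. \tag{3}$$

If $\|X\|_F=1$, then $\mathbb E[\nu_t'Xa_t]\le\zeta(\mathbb E\|Xa_t\|^2)^{1/2}\le\zeta$. Hence
$$\|\mathbb E[\nu_ta_t']\|_F\le\zeta,\qquad\|\mathbb E[\nu_t\nu_t']\|_F\le\zeta^2. \tag{4}$$

**Lemma 1.** We have $\|\mathbb EY_t-\Sigma_t\|\le3\zeta$. Let $w_1,\dots,w_d$ be fixed complex numbers with $|w_t|\le\gamma$ and $\sum|w_t|^2\le9\gamma$, where $\gamma\kappa L\le1$. With probability at least $1-(nd)^{-15}$,
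$$\Big\|\sum_tw_t(Y_t-\mathbb EY_t)\Big\|\le C\sqrt{\gamma\kappa L}.$$

*Proof.* Since $\mathbb EY_t=\mathbb E[x_tx_t']$, the first claim follows from (4).

Drop the index $t$ and put $g_i=D_ix$. It suffices to treat $g_1g_2'$, whose symmetric part is $Y$. The matrix $\mathbb E[xx']$ has norm at most $4$ and diagonal entries at most $4\mu r/n$. Therefore
$$\mathbb E[g_ig_i']\preceq\mathbb E[xx']+p^{-1}\operatorname{diag}\mathbb E[xx']\preceq5I .$$
Also $\mathbb E[\|g_i\|^2\mid x]=\|x\|^2/p\le8\kappa$. Given $x$, the vectors $g_1,g_2$ are independent. So both second-moment matrices of $g_1g_2'$ have norm at most $40\kappa$.

If both masks are regular, (3) gives $\|g_1g_2'\|\le16\kappa$. In all cases $\|g_1g_2'\|\le4\mu r/p^2\le n^2$. Replace $g_1g_2'$ by zero when a mask is not regular. This changes the sum with probability at most $2d(nd)^{-20}$, and changes its mean by at most $\gamma$. Now apply Bernstein with $v=C\gamma\kappa$ and $b=C\gamma\kappa$. ∎

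The next lemma is the core of the analysis. Its probabilities and expectations are conditional on everything before frame $t$.

**Lemma 2.** Suppose that $\|A_t-\Sigma_t\|\le\eta$, where $(nd)^{-2}\le\eta\le c$. Then:

(a) $\delta_t\le2\|\mathrm{Pred}_t(Z)-\Pi_t\|_F$.

(b) There is an event $\mathcal G_t$, of probability at least $1-4(nd)^{-20}$, on which all steps at time $t$ are defined. Moreover,
$$\hat\Pi_t+\mathbf 1_{\mathcal G_t}(G_t+G_t')=\Pi_t+h_t+\xi_t,$$
where $h_t$ is determined by the past, $\mathbb E\xi_t=0$, and
$$\|h_t\|_F\le C(\eta\delta_t+\zeta),\qquad\mathbb E\|\xi_t\|_F^2\le C\kappa(\delta_t+\zeta)^2,\qquad\|\xi_t\|_F\le C\kappa(\delta_t+\zeta).$$

*Proof.* We drop the index $t$.

*Confinement.* Davis–Kahan gives $\|\tilde\Pi-\Pi\|\le2f\eta$, so $\Pi\in\mathcal C$. Projection onto a convex set is nonexpansive, so $\|M-\Pi\|_F\le\|\mathrm{Pred}(Z)-\Pi\|_F$. The matrix $\hat\Pi$ is a nearest rank-$r$ projector to $M$, so $\delta\le2\|M-\Pi\|_F$. This proves (a).

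Next, $\|M-\Pi\|\le4f\eta$ gives $\|\hat\Pi-\Pi\|\le8f\eta$. The top $r$ eigenvalues of $M$ are at least $1/2$. Since $\hat P=M\hat P(\hat P'M\hat P)^{-1}$, the matrix $\hat P$ is $4\mu$-incoherent.

Write $P=\hat PQ+N$, with $Q=\hat P'P$ and $N=(I-\hat\Pi)P$. Then
$$\|N\|\le8f\eta,\qquad\|N\|_F=\delta/\sqrt2,\qquad Q'Q=I-N'N .$$
The matrix $\hat P'A\hat P$ is within $\eta$ of $Q\Lambda Q'$. So it has an inverse $T$, with $\|T\|\le C$ and $\|Q\Lambda Q'T-I\|\le C\eta$.

*Least squares.* Let $\mathcal G^i$ be the event that $D_i$ is regular and $I/2\preceq\hat P'D_i\hat P\preceq2I$. Put $\mathcal G=\mathcal G^1\cap\mathcal G^2$. Chernoff gives the stated probability. Define
$$K=(\hat P'D_1\hat P)^{-1}\hat P'D_1,\qquad e=(I-\hat\Pi)x,\qquad w=x-\hat\ell .$$
Since $K\hat P=I$,
$$b=\hat P'x+Ke,\qquad w=e-\hat PKe,\qquad G=(I-\hat\Pi)D_2w\,b'T\hat P'.$$
From $e=Na+(I-\hat\Pi)\nu$ we get $\|e\|\le\sqrt{\mu r}(\delta+\zeta)$ and $\mathbb E\|e\|^2\le2(\delta+\zeta)^2$.

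On $\mathcal G^1$ we have $\|K\|^2\le2/p$, because $D_1^2=D_1/p$. With (3), this gives
$$\|b\|^2\le2x'D_1x\le16\mu r,\qquad\|w\|\le C\sqrt\kappa\,(\delta+\zeta). \tag{5}$$
For a fixed vector $v$, incoherence of $\hat P$ gives
$$\mathbb E[\mathbf 1_{\mathcal G^1}\|Kv\|^2]\le4\,\mathbb E\|\hat P'D_1v\|^2\le4\Big(1+\frac{4\mu r}{np}\Big)\|v\|^2\le8\|v\|^2. \tag{6}$$

*Fluctuation.* On $\mathcal G$,
$$\|D_2w\|\le\|e\|/p+\|D_2\hat P\|\,\|K\|\,\|e\|\le3\|e\|/p .$$
So $\|G\|_F\le C\kappa(\delta+\zeta)$ there. Averaging over $D_2$ turns $\|D_2w\|^2$ into $\|w\|^2/p$. Hence (5) and (6) give
$$\mathbb E[\mathbf 1_{\mathcal G}\|G\|_F^2]\le C\kappa\,\mathbb E\big[\mathbf 1_{\mathcal G^1}(\|e\|^2+\|Ke\|^2)\big]\le C\kappa(\delta+\zeta)^2 .$$
Let $\xi$ be $\mathbf 1_{\mathcal G}(G+G')$ minus its mean. Both bounds on $\xi$ follow.

*Bias.* Write $X\approx X_1$ if $\|X-X_1\|_F\le C(\eta\delta+\zeta)$. We have $\|\mathbb E[\mathbf 1_{\mathcal G^2}D_2]-I\|\le2(nd)^{-20}/p$ and $(I-\hat\Pi)w=e$. Also $\kappa\le n$ and $1/p\le n$. By (5) and the independence of $x,D_1,D_2$,
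$$\mathbb E[\mathbf 1_{\mathcal G}(I-\hat\Pi)D_2wb']\approx\mathbb E[\mathbf 1_{\mathcal G^1}eb']=\Pr(\mathcal G^1)\,\mathbb E[ex']\hat P+\mathbb E[ee']\,\mathbb E[\mathbf 1_{\mathcal G^1}K]' .$$
By (4), $\mathbb E[ex']\hat P\approx N\Lambda Q'$ and $\mathbb E[ee']\approx N\Lambda N'\approx0$. By (6), $\|\mathbb E[\mathbf 1_{\mathcal G^1}K]\|\le3$. Therefore
$$\mathbb E[\mathbf 1_{\mathcal G}G]\approx N\Lambda Q'T\hat P'=NQ^{-1}(Q\Lambda Q'T)\hat P'\approx NQ^{-1}\hat P'\approx NQ'\hat P' .$$
The last step uses $Q^{-1}-Q'=N'NQ^{-1}$. Finally,
$$\Pi-\hat\Pi=NQ'\hat P'+\hat PQN'+NN'-\hat P(I-QQ')\hat P' .$$
The matrix $I-QQ'$ has the same eigenvalues as $N'N$. So each of the last two terms has Frobenius norm at most $\|N\|\|N\|_F\le C\eta\delta$. This proves the bound on $h$. ∎

**An auxiliary process.** Let $t_*=\alpha$ for Theorem 1 and $t_*=2\alpha$ for Theorem 2. For $t>t_*$, modify the algorithm as follows.

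- If $\|A_t-\Sigma_t\|\le\eta$, store $Z_t=\hat\Pi_t+\mathbf 1_{\mathcal G_t}(G_t+G_t')$.
- Otherwise, set $\hat\Pi_t=Z_t=\Pi_t$ and $h_t=\xi_t=0$, and let $\mathcal G_t$ be the sure event.

This does not affect $Y_t$ or $A_t$. In the modified process, for every $t>t_*$, we have $Z_t=\Pi_t+h_t+\xi_t$ and all the inequalities of Lemma 2 hold.

Let $\mathcal E$ be the event that, for all $t\in(t_*,d]$, both $\|A_t-\Sigma_t\|\le\eta$ and $\mathcal G_t$ hold. By induction on $t$, the modified process equals the real one on $\mathcal E$. Appendices B and D analyze the modified process.

## Appendix B: Proof of Theorem 1

Apply Lemma 1 with $\gamma=\beta$. Except with probability $d(nd)^{-15}$, for all $t>\alpha$,
$$\|A_t-\Sigma_t\|\le C\sqrt{\beta\kappa L}+3\zeta\|\phi\|_1+c\le\eta .$$
Together with Lemma 2, this gives $\Pr(\mathcal E)\ge1-n^{-10}$.

Put $h_\tau=\xi_\tau=0$ for $\tau\le\alpha$. For $\tau>2\alpha$, Lemma 2(a) gives
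$$\delta_\tau\le2\big(\|(\phi*h)_\tau\|_F+\|(\phi*\xi)_\tau\|_F+\Delta_\tau\big). \tag{7}$$
For $\tau\le2\alpha$ we use $\delta_\tau^2\le2r$. These times contribute at most $Cre^{-t/\alpha}$ to $\langle\mathbb E\delta^2\rangle_t$.

*The bias term.* Multiplying the sequences by $e^{\tau/(2\alpha)}$ replaces $\phi_j$ by $\phi_je^{j/(2\alpha)}$. The maximum principle, applied to $z^\alpha\phi(1/z)$, gives $|\phi(z)|\le9\sqrt e$ on $|z|=e^{1/(2\alpha)}$. Apply Parseval's identity to $h$ cut off after time $t$. This yields
$$\langle\mathbb E\|\phi*h\|_F^2\rangle_t\le81e\,\langle\mathbb E\|h\|_F^2\rangle_t\le C\eta^2\langle\mathbb E\delta^2\rangle_t+C\zeta^2 .$$

*The fluctuation term.* Martingale differences are orthogonal, so $\mathbb E\|(\phi*\xi)_\tau\|_F^2=\sum_j\phi_j^2\,\mathbb E\|\xi_{\tau-j}\|_F^2$. A shift by $j\le\alpha$ changes the weights by a factor of at most $e$. Hence
$$\langle\mathbb E\|\phi*\xi\|_F^2\rangle_t\le9e\beta\,\langle\mathbb E\|\xi\|_F^2\rangle_t\le C\beta\kappa\big(\langle\mathbb E\delta^2\rangle_t+\zeta^2\big).$$

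Substituting into (7) gives
$$\langle\mathbb E\delta^2\rangle_t\le C(\eta^2+\beta\kappa)\langle\mathbb E\delta^2\rangle_t+C\big(re^{-t/\alpha}+\langle\Delta^2\rangle_t+\zeta^2\big).$$
For small $c_1$ and $c$, the first coefficient is at most $1/2$. Rearranging proves the theorem. ∎

## Appendix C: Filters and proofs of Corollaries 1 and 2

We use the Fejér–Riesz theorem in the following form [17]. A nonzero, nonnegative, even trigonometric polynomial $w$ of degree at most $k$ equals $|g(e^{i\omega})|^2$ for a real polynomial $g$ of degree at most $k$ with
$$g(0)^2=\exp\Big(\frac1{2\pi}\int\log w\Big).$$

**Lemma 3.**

(a) Let $F=-F$, $k\ge2$ and $J|F_k|\le1/2$. There is a filter $\phi\in\mathcal F(2kJ,\,3J|F_k|)$ with $|1-H_\phi|\le8\cdot2^{-J/2}$ on $F$.

(b) Let $\omega_1,\dots,\omega_s$ be a symmetric multiset and let $k\ge Cs$. There is a filter $\phi\in\mathcal F(2sk,\,Cs/k)$ such that $\prod_j(1-ze^{i\omega_j})$ divides $1-\phi(z)$.

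*Proof.* Suppose that $q$ is a real polynomial with $q(0)=1$ and $|q|^2\le e^\gamma$ on the unit circle, where $\gamma\le1$. Put $\phi=(1-q)^2$. Then $\phi(0)=0$, $|H_\phi|\le9$, and
$$\frac1{2\pi}\int|H_\phi|=\frac1{2\pi}\int|q|^2-1\le2\gamma,\qquad1-\phi=q(2-q).$$
It remains to choose $q$.

Let $\mathcal K(\omega)=\sin^2(k\omega/2)/(k\sin^2(\omega/2))$ be the Fejér kernel. It has mean one and satisfies $\mathcal K(\omega)\le\pi^2/(k\omega^2)$ for $|\omega|\le\pi$. So at most $\pi/10<1/3$ of its mass lies outside $[-10/k,10/k]$.

(a) Let $u$ be the convolution of $\mathbf 1_{F_k}$ with $\mathcal K$, for the normalized measure, and put $w=1-3u/4$. Then $1/4\le w\le1$ everywhere and $w\le1/2$ on $F$. Since $\log w\ge-2(1-w)$, the Fejér–Riesz factor satisfies $g(0)^2\ge e^{-3|F_k|/2}$.

Take $q=(g/g(0))^J$ and $\gamma=3J|F_k|/2$. On $F$ we have $|q|\le2\cdot2^{-J/2}$ and $|2-q|\le4$.

(b) Put $w=1-\mathcal K/k$. Then $w(0)=0$ and, for $|\omega|\le\pi$,
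$$\max\{c\min(1,k^2\omega^2),\ 1-\pi^2/(k\omega)^2\}\le w\le1 .$$
Integrating $\log w$ gives $g(0)^2\ge e^{-C/k}$. Also $g(1)=0$. Take $q(z)=\prod_j\big(g(ze^{i\omega_j})/g(0)\big)$, which is real by symmetry, and $\gamma=Cs/k$. ∎

**Proof of Corollary 1.** Use the filter of Lemma 3(a), so that $\alpha=2kJ$. We may assume $\alpha\le d$. For $X=\Pi$ or $X=\Sigma$,
$$X_t-(\phi*X)_t=\int_F(1-H_\phi(\omega))e^{i\omega t}\,dM(\omega). \tag{8}$$
This has Frobenius norm at most $8V2^{-J/2}$, so Theorem 1 applies. Keep only the term $\tau=t$ in the recent average. For $t\ge\alpha J$ this gives
$$\mathbb E[\mathbf 1_{\mathcal E}\delta_t^2]\le C\alpha(re^{-J}+V^22^{-J})\le\epsilon^2n^{-10}/d .$$
Markov's inequality and a union bound prove the main claim.

In case 1, $|F_k|\le W+4/k$, and we take $k=\lceil C\kappa LJ\rceil$. In case 2, $|F_k|\le4s/k$, and we take $k=\lceil Cs\kappa LJ\rceil$. ∎

**Proof of Corollary 2.** Use Lemma 3(b) with the frequency $0$ repeated $m$ times and $k=\lceil Cm\kappa L\rceil$. Then $\beta\le c/(\kappa L)$ and $\|\phi\|_1\le\alpha\beta\le Cm^2$. Also $1-\phi(z)=(1-z)^m\psi(z)$ for a polynomial $\psi$.

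Division by $1-z$ takes partial sums of coefficients, so it multiplies their $\ell_1$ norm by at most $\alpha$. Hence $\|\psi\|_1\le C_m\alpha^m$. By (1), $\Delta_t\le C_m\sqrt r(\alpha W)^m$, and the covariance prediction error is at most $C_m(\alpha W)^m\le c$. Apply Theorem 1. ∎

## Appendix D: Proofs of Theorem 2 and Corollary 3

**Lemma 4.** Let $X=S+\Xi$ on $[t-2\alpha,t-1]$, and put
$$\theta=\max_{\omega\in\Gamma}\Big\|\frac1{2\alpha}\sum_{j=1}^{2\alpha}e^{i\omega j}\,\Xi_{t-j}\Big\|_\diamond .$$
Suppose that some $\phi^\circ\in\mathcal F(\alpha,R/\alpha)$ satisfies $\|S_\tau-(\phi^\circ*S)_\tau\|_\diamond\le\Delta$ for all $\tau\in[t-\alpha,t]$. Then the predictor (2) satisfies
$$\|\mathrm{Pred}_t(X)-S_t\|_\diamond\le CR\,(\Delta+\theta\log(2\alpha)).$$

*Proof.* First, $\phi^\circ$ is feasible in (2). Write $H=H_{\phi^\circ}$. The value of $|H|$ at a grid point is at most its average over the next grid interval plus the integral of $|dH/d\omega|$ over that interval. Bernstein's inequality for trigonometric polynomials gives $\int|dH/d\omega|\le\alpha\int|H|$. Hence $\sum_\Gamma|H|\le(2+2\pi)R\le9R$.

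Any filter $\psi$ of length at most $2\alpha$ satisfies $\psi_j=(2\alpha)^{-1}\sum_\Gamma H_\psi(\omega)e^{i\omega j}$ for $1\le j\le2\alpha$. This has three consequences:
$$\|(\psi*\Xi)_t\|_\diamond\le\theta\sum_\Gamma|H_\psi|,\qquad\phi^\circ=\sum_{\omega\in\Gamma}H(\omega)\chi^\omega,\qquad\|\tilde\phi\|_1\le5R. \tag{9}$$

Summing a geometric series gives $\sum_\Gamma|H_{\chi^\omega}|\le C\log(2\alpha)$. Every feasible $\phi$ has $|1-H_\phi|\le10$ on $\Gamma$. Apply (9) to $\psi=\chi^\omega-\chi^\omega*\phi$. It shows that replacing $X$ by $S$ changes the objective of (2) by at most $C\theta\log(2\alpha)$, for all feasible $\phi$ at once.

Put $E=S-\tilde\phi*S$ and $E^\circ=S-\phi^\circ*S$. Comparing $\tilde\phi$ with $\phi^\circ$ gives
$$\max_{\omega\in\Gamma}\|(\chi^\omega*E)_t\|_\diamond\le\Delta+C\theta\log(2\alpha).$$
Convolutions commute, so
$$E_t=(\phi^\circ*E)_t+(E^\circ-\tilde\phi*E^\circ)_t .$$
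By (9), the first term has norm at most $9R(\Delta+C\theta\log(2\alpha))$, and the second at most $(1+5R)\Delta$. Finally, $\mathrm{Pred}_t(X)-S_t=(\tilde\phi*\Xi)_t-E_t$, and $\|(\tilde\phi*\Xi)_t\|_\diamond\le9R\theta$. ∎

**Proof of Theorem 2.** The bound is trivial for $t\le2\alpha$, so assume $2\alpha<d$. Then $\log(2\alpha)\le L$, and condition 1 gives $\eta\ge(nd)^{-2}$.

*Coarse prediction.* Apply Lemma 1 with $\gamma=1/(2\alpha)$ to every window and every $\omega\in\Gamma$. Then apply Lemma 4 with $S=\Sigma$. Except with probability $d^2(nd)^{-15}$, for all $t>2\alpha$,
$$\|A_t-\Sigma_t\|\le CR\Big(\frac c{(RL)^2}+L\sqrt{\kappa L/\alpha}+L\zeta\Big)\le\eta .$$

*Fine prediction.* Let $I_j=(2\alpha j,2\alpha(j+1)]$. For a large constant $C_0$, define
$$u_\infty=C_0(R\Delta+RL\zeta),\qquad u_j=2^{1-j}\sqrt{2r}+u_\infty .$$
We claim that $\delta_t\le u_j$ on $I_j$ for every $j\ge1$. This is trivial for $j=1$.

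Fix $j\ge1$, $t\in I_{j+1}$ and $\omega\in\Gamma$. The error $\delta_\tau$ is determined before frame $\tau$, so the $\xi_\tau\mathbf 1\{\delta_\tau\le u_j\}$ are martingale differences. By Lemma 2 and the Hilbert-space Bernstein inequality, except with probability $(nd)^{-15}$,
$$\Big\|\frac1{2\alpha}\sum_{l=1}^{2\alpha}e^{i\omega l}\,\xi_{t-l}\,\mathbf 1\{\delta_{t-l}\le u_j\}\Big\|_F\le C\sqrt{\kappa L/\alpha}\,(u_j+\zeta).$$
Assume that all of these at most $d^2$ bounds hold, and argue by induction on $t$.

For $t\in I_{j+1}$, the window $[t-2\alpha,t-1]$ lies in $I_j\cup I_{j+1}$. By the induction hypothesis, all the indicators above equal one. Apply Lemma 4 with $S=\Pi$ and $\Xi=h+\xi$, for which
$$\theta\le C\big(\sqrt{\kappa L/\alpha}+\eta\big)u_j+C\zeta .$$
With Lemma 2(a), this gives
$$\delta_t\le CRL\big(\sqrt{\kappa L/\alpha}+\eta\big)u_j+C(R\Delta+RL\zeta)\le\frac{u_j+u_\infty}2=u_{j+1}.$$
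This proves the claim, and the claim implies the stated bound. The failure probabilities, including that of $\mathcal E$, sum to at most $n^{-10}$. ∎

**Proof of Corollary 3.** Padding a filter with zeros does not change $H_\phi$.

For part 1, use Lemma 3(b) with $k=\lfloor\alpha/(2s)\rfloor$. The bandwidth is at most $Cs^2/\alpha$, and both prediction errors vanish by (8).

For part 2, use Lemma 3(a) with $k=\lfloor\alpha/(2J)\rfloor$. The bandwidth is at most $CsJ^2/\alpha$, and both prediction errors are at most $8V2^{-J/2}$. We may assume $\alpha\le d$, so that $RL\le d$. By the choice of $J$, these errors are then below $c\epsilon/(RL)^2$.

In both cases Theorem 2 gives the claim. ∎

## Appendix E: Proof of Theorem 3

*The instance.* Let $B_0$ be a $2$-incoherent basis matrix, such as $r$ columns of the discrete cosine transform. Let $X$ be $n\times r$ with independent entries uniform on $\{\pm1/\sqrt n\}$. For $n\ge Cr$ we have $\Pr(\|X\|\le2)\ge0.99$ [23, Thm. 4.6.1]. For a known function $g$ with values in $[0,0.1]$, put
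$$B_t=B_0+g(t)X .$$
Let $\ell_t$ be $\sqrt r/1.2$ times a uniformly random column of $B_t$, chosen independently over $t$.

If $\|X\|\le2$, the singular values of $B_t$ lie in $[0.8,1.2]$ and $\Sigma_t=B_tB_t'/1.44$. Thus (A1) and (A2) hold with $\mu=4$ and $f=3$. Our instance is this model conditioned on $\|X\|\le2$.

*A general bound.* Suppose that $g(\tau)\ne0$ for at most $r/(4\rho)$ times $\tau<t$. Write $\gamma=g(t)$. We show that
$$\Pr\big(\delta_t^2\ge\gamma^2r/8\ \big|\ \|X\|\le2\big)\ge0.1. \tag{10}$$

Work first without the conditioning. Tell the tracker which column each frame used. Its data are then a function of a set of exposed entries of $X$, whose expected number is at most $nr/4$. Let $X_u$ be $X$ with the exposed entries set to zero. Given the tracker's information, the remaining signs are independent and uniform. Since $\operatorname{tr}\hat\Pi_t=r$,
$$\mathbb E\|(I-\hat\Pi_t)X_u\|_F^2=\frac1n\,\mathbb E\sum_{(i,k)\text{ unexposed}}\big(1-(\hat\Pi_t)_{ii}\big)\ge\frac{3r}4-\frac{r^2}n\ge\frac r2 .$$

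Put $E=(I-\hat\Pi_t)B_t$. The matrices $X_u$ and $-X_u$ are equally likely. At least one of them gives $\|E\|_F\ge\gamma\|(I-\hat\Pi_t)X_u\|_F$. Since $\|X_u\|_F^2\le r$,
$$\mathbb E\min\{\|E\|_F^2,\gamma^2r\}\ge\gamma^2r/4 .$$
On the event $\|X\|\le2$ we have $\|E\|_F\le1.2\,\delta_t/\sqrt2\le\delta_t$. So the conditional mean of $\min\{\delta_t^2,\gamma^2r\}$ is at least $0.24\gamma^2r$. This implies (10).

*Part 1.* Take $g(t)=0.1$ if $t\equiv t_0\pmod s$, and $g(t)=0$ otherwise. At most $t_0/s\le r/(4\rho)$ times before $t_0$ have $g\ne0$. Apply (10).

*Part 2.* Let $D=r/(4\rho)$. Fix a smooth function $\psi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals $1$ on $[-1/2,1/2]$. Take
$$g(t)=\gamma\,\psi((t-t_0)/D),\qquad\gamma=c_m\min\{1,(WD)^m\}.$$
As functions of $g\in[0,0.1]$, the matrices $\Pi=B(B'B)^{-1}B'$ and $\Sigma$ have derivatives up to order $m$ of operator norm at most $C_m$. Their ranges lie in the range of $[B_0\ X]$, so these derivatives have rank at most $2r$.

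By the chain rule, the $m$-th time derivatives have operator norm at most $C_m\gamma/D^m$ and Frobenius norm at most $C_m\sqrt r\,\gamma/D^m$. The same bounds hold for the $m$-th differences. Hence (1) holds for small $c_m$. Apply (10) at each $t\in[t_0-D/2,t_0]$. ∎
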